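\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Price of the Backward Pass:\\ Tight Time--Memory Bounds for LoRA Fine-Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-Rank Adaptation (LoRA) trains few parameters, but its backward pass still runs through the frozen weights. Methods such as CE-LoRA approximate this pass, which raises the question of how much of it can be removed, at fixed memory, without losing statistical efficiency. We answer this question for a gated feed-forward block of width $n$ with a Gaussian frozen output layer and a rank-$r$ adapter. Consider any streaming learner with $S$ bits of memory, where $n\log n\le S\le n^2/\log^2n$. To attain the optimal error $\mathcal{O}(nr/D)$ from $D\ge(S/n)\log^3n$ samples, it must read $\Omega(n^3/S)$ frozen weights per sample. The bound is unconditional. It allows arbitrary updates, data-dependent reads, any $S$-bit preprocessing of the weights, and free forward passes. Once the memory exceeds the adapter size by a polylogarithmic factor, minibatch SGD with quantized buffers matches the bound up to a constant. For $S\le n^{4/3}$, the bound also gives the optimal total running time, $n^{3+o(1)}/S$ per sample.
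\end{abstract}

\section{Introduction}

Large language models are usually adapted to a new task by fine-tuning, and the cost of doing so is governed by memory, computation and data. LoRA \cite{lora} lowers the memory cost by freezing the pretrained weights and training a low-rank correction. It does much less for computation, because the error signal must still be multiplied by the transposed frozen weights before it reaches an adapter.

Chen, He, Hu, Yuan and Yuan \cite{celora} singled out this multiplication. Their method, CE-LoRA, stores a low-rank part of each frozen matrix and applies only selected rows of the remainder. They prove convergence under an assumption on the resulting gradient error. They also ask whether LoRA's computation can be reduced while its memory and statistical efficiency are preserved. We study the quantitative form of their question:
\begin{quote}
\textit{Given $S$ bits of memory, what is the least work per sample with which any algorithm can fine-tune at the optimal statistical rate?}
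\end{quote}

Counting the operations of backpropagation does not answer this, for three reasons. First, a learner needs only aggregate information. In a linear network it can sum any number of error signals and multiply by the frozen matrix once. Second, it can store a summary of the weights that is much larger than the gradient it wants. Third, it can combine that summary with reads chosen after seeing the data. CE-LoRA uses both of the last two options.

We show that, behind a gate, these options together save at most a constant factor. A learner with $S$ bits can buffer about $S/n$ samples. We prove that, on average, it must read a constant fraction of the frozen matrix for every $S/n$ samples, just as minibatch backpropagation does. The proof cuts the data into segments and the matrix into narrow column panels. Each segment interacts with each panel very little, and we bound the Fisher information that survives such an interaction.

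Our contributions are the following.
\begin{itemize}
\item We prove an unconditional tradeoff between estimation error, memory and weight reads for every streaming learner (Theorem~\ref{thm:lower}). At the optimal rate it gives $\Omega(n^3/S)$ reads per sample. This remains true if forward passes are free and a $1/\log^3n$ fraction of the samples also get a free backward pass.
\item We match the bound up to a constant in reads and, for $S\le n^{4/3}$, up to $n^{o(1)}$ in total time (Theorem~\ref{thm:upper}).
\item We prove a Fisher-information inequality for Gaussian bilinear forms that charges the two arguments at different rates and tolerates exact linear measurements (Lemmas~\ref{lem:two} and~\ref{lem:query}).
\end{itemize}

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\odot$ for the entrywise product. Logarithms are natural. We fix a constant $K\ge1$. The positive constants $c,C$ depend only on $K$ and may change from line to line, and $n$ is sufficiently large.

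\subsection{LoRA in a Gated Feed-Forward Block}

Let $W\in\R^{n\times2n}$ be the frozen \texttt{Down} projection, with columns $W_i$. An input $x$ determines features $g(x),u(x)\in\R^{2n}$ and $z(x)\in\R^r$. For an adapter $B\in\R^{2n\times r}$, the hidden activation is
\[
h_B(x)=g(x)\odot\big(u(x)+Bz(x)\big).
\]
A gated block \cite{glu} with LoRA on its \texttt{Up} projection has this form, with $g=\phi(W_{\rm gate}x)$, $u=W_{\rm up}x$ and $z=Ax$. The data are $D$ samples
\begin{equation}\label{eq:model}
y_j=\Phi\big(x_j,\,Wh_{B^*}(x_j)\big)+e_j,\qquad e_j\sim N(0,I),
\end{equation}
where $\Phi$ is the rest of the network. The maps $g,u,z,\Phi$ are fixed and known, and the task is to estimate $B^*$.

Treating $A$ as known only helps the learner. If $A$ has orthonormal rows, any estimate of the update $B^*A$ yields an estimate of $B^*$ with no larger error. Our lower bound therefore also covers methods that train both factors.

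\subsection{Computational Model}

A \emph{learner} has a state of $S$ bits, whose initial value is an arbitrary function of $W$. It makes $q$ passes over the samples, in the same order each time. At each step it sees the step number, its state and the exact sample $(x_j,y_j)$. It then makes finitely many adaptive queries and writes a new state. There are three kinds of query:
\begin{itemize}
\item a \emph{read} returns one entry of $W$;
\item a \emph{forward product} returns $Ww$ for a chosen vector $w$;
\item a \emph{backward product} returns $W^\top w$ for a chosen vector $w$.
\end{itemize}
Answers are exact. The entries of $w$ come from a fixed set of at most $n^K$ numbers. The output $\hat B$ is an arbitrary function of the final state and the whole of $W$. A random seed, all computation, and all scratch space within a step are free.

We allow at most $\tau D$ reads, $KD$ forward products and $\beta D$ backward products, in expectation and summed over all passes. A word-RAM program that stores one frozen weight per read-only word is a learner that uses no products. Its running time is at least a constant times its number of reads.

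CE-LoRA fits this model. Its stored singular factors are part of the initial state, its buffered activations and selected indices are part of the later states, and its approximate backward multiplication consists of reads.

\section{Read-Efficient LoRA}

The algorithm that meets the lower bound is built from standard parts. In this section $\Phi(x,v)=v$, so the gradient of the squared loss on one sample is
\[
(g\odot W^\top v)z^\top,\qquad v=Wh_B(x)-y.
\]

\subsection{Quantized Buffering}

One sweep over $W$ serves a whole minibatch, so the buffer should hold as many samples as possible. For $v\in\R^d$, let $\mathcal Q(v)$ round each coordinate independently and without bias to an adjacent multiple of $|v|/\sqrt d$, as in QSGD \cite{qsgd}. Set $\mathcal Q(0)=0$. Each rounding error has variance at most $|v|^2/d$. The absolute values of the integer multipliers sum to at most $2d$, so they fit in $\mathcal O(d)$ bits. This permits a batch size $b=\lfloor cS/n\rfloor$.

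\subsection{Tiled Fast Multiplication}

To minimize arithmetic instead, we buffer $b=\lfloor cS/(n\log n)\rfloor$ unquantized samples and perform the forward and backward multiplications at the end of the batch. We cut $W$ into square tiles that fit in memory and use fast rectangular multiplication on each tile. We rely on the following result \cite[Theorem~1.2]{avz}: over every field and for every $\varepsilon>0$, multiplication of an $\ell\times\ell$ matrix by an $\ell\times\lceil\sqrt\ell\rceil$ matrix has tensor rank $\mathcal O(\ell^{2+\varepsilon})$. By the usual recursion, the same bound holds for the number of arithmetic operations.

\subsection{Algorithm}

Algorithm~\ref{alg} is the quantized version. The tiled version makes the same update with $\mathcal Q$ omitted.

\begin{algorithm}[h]
\caption{Read-efficient LoRA}\label{alg}
\begin{algorithmic}[1]
\State $B_0\gets0$, \ $T\gets\lfloor D/b\rfloor$
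\For{$t=0,\dots,T-1$}
  \For{each of the next $b$ samples $j$}\Comment{Forward}
    \State store $\hat v_j=\mathcal Q(Wh_{B_t}(x_j)-y_j)$, \ $\hat g_j=\mathcal Q(g(x_j))$, \ $z_j=z(x_j)$
  \EndFor
  \For{$i=1,\dots,2n$}\Comment{Backward}
    \State read $W_i$ and set row $i$ of $G_t$ to $b^{-1}\sum_j\hat g_{ji}\langle W_i,\hat v_j\rangle z_j^\top$
  \EndFor
  \State $B_{t+1}\gets B_t-\eta_tG_t$, with entries clipped to $[-1,1]$
\EndFor
\State \Return $B_T$
\end{algorithmic}
\end{algorithm}

\subsection{Complexity Analysis}

Table~\ref{tab} compares these costs with the lower bound of the next section.

\begin{table}[h]
\centering
\caption{Cost per sample with $S$ bits of memory, in the range of Corollary~\ref{cor}.}\label{tab}
\begin{tabular}{lcc}
\toprule
Method & Weight reads & Operations\\
\midrule
Minibatch LoRA with classical products & $\mathcal O(n^3\log n/S)$ & $\Theta(n^2)$\\
Quantized version (forward products free) & $\mathcal O(n^3/S)$ & $\mathcal O(n^2)$\\
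Tiled version, $S\le n^{4/3}$ & $\mathcal O(n^3\log n/S)$ & $n^{3+o(1)}/S$\\
\midrule
Any learner with error $\mathcal O(nr/D)$ & $\Omega(n^3/S)$ & $\Omega(n^3/S)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Optimality Analysis}

A random vector $v$ is \emph{$K$-subgaussian} if $\E\exp(\langle w,v\rangle^2/K^2)\le2$ for every unit vector $w$. Put $\mu=\E g(x)$.

\begin{assumption}[Frozen Network]\label{asp:net}
The entries of $W$ are independent $N(0,1/n)$ variables. The inputs are identically distributed, and the inputs, the noises, $W$ and $B^*$ are mutually independent. The vectors $g(x)-\mu$ and $z(x)$ are $K$-subgaussian. The map $\Phi(x,\cdot)$ is continuously differentiable, with Jacobian of operator norm at most $K$.
\end{assumption}

\begin{assumption}[Nondegenerate Regression]\label{asp:reg}
We have $\Phi(x,v)=v$ and $\max_i|\mu_i|\le K$. The vector $u(x)$ is $K$-subgaussian, and $\E[(g\otimes z)(g\otimes z)^\top]\succeq I/K$.
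\end{assumption}

\textbf{Justification of the Assumptions.} Let $x$ be standard Gaussian, let $\phi$ be a fixed Lipschitz function such as SiLU or ReLU, and let $W_{\rm gate},W_{\rm up},A$ have bounded norms. The subgaussian conditions then follow from Gaussian concentration. The last condition of Assumption~\ref{asp:reg} holds, for example, if $\phi$ is nonconstant and the rows of $W_{\rm gate}$ and $A$ are jointly orthonormal. The lower bound uses only Assumption~\ref{asp:net}, so it allows other frozen layers above and below the block.

For $R\in(0,1]$, let $p_R$ be the prior under which the entries of $B^*$ are independent with density $R^{-1}\cos^2(\pi t/(2R))$ on $[-R,R]$. A lower bound under this prior also applies to guarantees that hold for every $B^*$ in its support.

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{asp:net} holds, $B^*\sim p_R$ and $S\ge n\log n$. Every learner satisfies
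\begin{equation}\label{eq:lower}
\E|\hat B-B^*|^2\ge\frac{c\,nr}{\min\{1,\kappa\}^{1/4}D+(\beta D+qS/n)\log^2n+R^{-2}},
\qquad \kappa=\frac{qS(\tau+n\log n)}{n^3}.
\end{equation}
\end{theorem}

The denominator is an effective sample size. Its terms account for the reads, the backward products, the samples that can be held in memory, and the prior.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{asp:net} and~\ref{asp:reg} hold, $nr\log^4n\le S\le n^2$ and $(S/n)\log^3n\le D\le n^K$. With suitable step sizes, each of the following learners attains $\E|\hat B-B^*|^2\le Cnr/D$ for every $B^*\in[-1,1]^{2n\times r}$. Each uses one pass and $S$ bits, including scratch space.
\begin{enumerate}
\item[(i)] The quantized version uses one forward product and $\mathcal O(n^3/S)$ reads per sample, and no backward products.
\item[(ii)] If $S\le n^{4/3}$, the tiled version uses no product queries. Given the features, it takes $\mathcal O_\varepsilon(n^{3+\varepsilon}/S)$ operations on $\mathcal O(\log n)$-bit words per sample, for any fixed $\varepsilon>0$ and sufficiently large $n$.
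\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:upper}, let $S\le n^2/\log^2n$, $q=\mathcal O(1)$, $\beta\le\log^{-3}n$, and $B^*\sim p_R$ with $R^2D\ge\log n$. The optimal error is $\Theta(nr/D)$. To attain it up to a constant factor, $\Theta(n^3/S)$ reads per sample are necessary and sufficient. If $S\le n^{4/3}$, the optimal running time is $n^{3+o(1)}/S$ per sample.
\end{corollary}

Indeed, all terms in the denominator of \eqref{eq:lower} except the first are then $o(D)$. Error $\mathcal O(nr/D)$ forces $\kappa=\Omega(1)$, and $n\log n=o(n^3/S)$, so $\tau=\Omega(n^3/S)$. This direction needs only $S\ge n\log n$ in place of $S\ge nr\log^4n$. Both theorems are proved in Appendix~\ref{app}.

\section{Related Works}

\textbf{Computation-Efficient Training.} Sampling the terms of a matrix product goes back to \cite{dkm} and earlier work. CE-LoRA \cite{celora} and DropBP \cite{dropbp} shorten the backward pass in fine-tuning. Hu et al.\ \cite{limits} give lower bounds for LoRA gradients of attention layers, conditional on the Strong Exponential Time Hypothesis. Halikias, Hochstenbach and Townsend \cite{hht} prove query lower bounds for linear algebra without transposed products. Hong and Kung \cite{hk} bound the memory traffic of a fixed computation graph by cutting it into phases. We also use phases, but we prescribe no computation and no intermediate quantity. We know of no earlier unconditional bound on the weight reads per sample of an arbitrary fine-tuning algorithm.

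\textbf{Matrix--Vector Data Structures.} The closest access model is that of Chakraborty, Kamma and Larsen \cite{ckl}. For a read-only matrix with $n\le S\le n^2/4$ extra bits, they show that one exact Boolean matrix--vector query needs $\Omega(n^3/S)$ reads. Stronger bounds of this kind are tied to matrix rigidity \cite{nrr}, and Garg et al.\ \cite{garg} treat extra bits that can be rewritten. Although the expression $n^3/S$ is the same, the bound of \cite{ckl} does not transfer to a learner, which may postpone, merge and approximate its products. Charging it once per batch of $S/n$ samples would give only $n^4/S^2$ per sample. We obtain $\Omega(n^2)$ per batch. Our column panels are inspired by block decompositions in work on rigidity and remote points \cite{apy}.

\textbf{Estimation under Information Constraints.} Memory--sample lower bounds such as \cite{raz,ds} leave computation free, whereas we count accesses to a known model. Barnes, Han and \"Ozg\"ur \cite{bho} combine the van Trees inequality \cite{gl} with the additivity of Fisher information over a transcript, and we follow that scheme. Hadar et al.\ \cite{hlps} bound the information that an interactive protocol retains about a correlation, building on the study of Gap-Hamming \cite{cr}. Lemma~\ref{lem:two} is a local relative of their inequality. Their cost is the total information in the transcript, which is infinite for exact reads of a Gaussian matrix. Ours charges the two parties separately and charges a constant for each exact measurement.

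\section{Conclusion}

For a gated block with random frozen weights, fine-tuning at the optimal rate with $S$ bits of memory takes $\Theta(n^3/S)$ weight reads per sample. For $S\le n^{4/3}$, exact minibatch gradients already achieve the optimal time exponent. Constant-factor gains, such as those reported for CE-LoRA, are consistent with these results.

The model has limits. It keeps the frozen matrix in entrywise form and does not allow the data to be reshuffled between passes. We do not claim that the exponent $1/4$ in \eqref{eq:lower} is sharp when statistical efficiency is allowed to vanish. Finally, our bound says nothing about batches of size $n$ or more. There minibatch SGD takes $n^{\omega-1+o(1)}$ operations per sample, where $\omega$ is the exponent of matrix multiplication, so a lower bound of $n^{1+\Omega(1)}$ would prove $\omega>2$.

\begin{thebibliography}{99}\small
\bibitem{lora} E.~Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.
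\bibitem{celora} G.~Chen, Y.~He, Y.~Hu, K.~Yuan, B.~Yuan. CE-LoRA: Computation-efficient LoRA fine-tuning for language models. arXiv:2502.01378, 2025.
\bibitem{glu} N.~Shazeer. GLU variants improve Transformer. arXiv:2002.05202, 2020.
\bibitem{qsgd} D.~Alistarh, D.~Grubic, J.~Li, R.~Tomioka, M.~Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.
\bibitem{avz} A.~Amanov, M.~van den Berg, J.~Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026. The bound used here follows work of OpenAI and Uzna\'nski cited there.
\bibitem{dkm} P.~Drineas, R.~Kannan, M.~Mahoney. Fast Monte Carlo algorithms for matrices I. SIAM J. Comput., 2006.
\bibitem{dropbp} S.~Woo et al. DropBP: Accelerating fine-tuning of large language models by dropping backward propagation. NeurIPS, 2024.
\bibitem{limits} J.~Y.-C.~Hu, M.~Su, E.-J.~Kuo, Z.~Song, H.~Liu. Computational limits of low-rank adaptation (LoRA) fine-tuning for transformer models. ICLR, 2025.
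\bibitem{hht} D.~Halikias, M.~Hochstenbach, A.~Townsend. Transpose-free linear algebra. arXiv:2606.01335, 2026.
\bibitem{hk} J.-W.~Hong, H.~T.~Kung. I/O complexity: The red-blue pebble game. STOC, 1981.
\bibitem{ckl} D.~Chakraborty, L.~Kamma, K.~G.~Larsen. Tight cell probe bounds for succinct Boolean matrix-vector multiplication. STOC, 2018.
\bibitem{nrr} S.~Natarajan Ramamoorthy, C.~Rashtchian. Equivalence of systematic linear data structures and matrix rigidity. arXiv:1910.11921, 2019.
\bibitem{garg} S.~Garg, S.~He, Y.~Li, P.~Papakonstantinou, X.~Yang. Systematic data structure lower bounds via the query-with-sketch model. arXiv:2609.18024, 2026.
\bibitem{apy} N.~Alon, R.~Panigrahy, S.~Yekhanin. Deterministic approximation algorithms for the nearest codeword problem. APPROX-RANDOM, 2009.
\bibitem{raz} R.~Raz. Fast learning requires good memory. FOCS, 2016.
\bibitem{ds} Y.~Dagan, O.~Shamir. Detecting correlations with little memory and communication. COLT, 2018.
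\bibitem{bho} L.~P.~Barnes, Y.~Han, A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.
\bibitem{gl} R.~Gill, B.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. Bernoulli, 1995.
\bibitem{hlps} U.~Hadar, J.~Liu, Y.~Polyanskiy, O.~Shayevitz. Communication complexity of estimating correlations. STOC, 2019.
\bibitem{cr} A.~Chakrabarti, O.~Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput., 2012.
\bibitem{ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{stich} S.~Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.
\end{thebibliography}

\appendix
\section{Missing Proofs}\label{app}

We begin with two lemmas about Gaussian vectors. In the application, $\xi$ is the label noise in one segment of the data, $\zeta$ is the unknown part of one panel of $W$, and $\Pi$ records their interaction. For $t\ge0$ put
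\[
\chi(t)=\min\{|t-1|,(t-1)^2\}.
\]
Functions of symmetric matrices act on their eigenvalues.

\begin{lemma}\label{lem:two}
Let $\xi,\zeta$ be independent standard Gaussian vectors that remain independent given a random variable $\Pi$. Put $\Sigma=\E[\zeta\zeta^\top\mid\Pi]$. Let $Q_\alpha$ be finitely many fixed matrices with $\|\sum_\alpha Q_\alpha Q_\alpha^\top\|\le\lambda$ and $\|\sum_\alpha Q_\alpha^\top Q_\alpha\|\le\gamma$. Then
\[
\sum_\alpha\E\big(\E[\xi^\top Q_\alpha\zeta\mid\Pi,\zeta]\big)^2\le8\lambda\,I(\xi;\Pi)+\gamma\,\E\tr\chi(\Sigma).
\]
\end{lemma}

\begin{proof}
Assume that the mutual information $I(\xi;\Pi)$ is finite. Let $a$ and $\Gamma$ be the mean and covariance of $\xi$ given $\Pi$, and let $\psi(t)=t-1-\log t$. A Gaussian maximizes entropy for a given covariance, so
\begin{equation}\label{eq:maxent}
\E\big[|a|^2+\tr\psi(\Gamma)\big]\le2I(\xi;\Pi).
\end{equation}
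By conditional independence and the law of total variance, the quantity to be bounded equals
\[
\sum_\alpha\big(|Q_\alpha|^2-\E\tr(Q_\alpha^\top\Gamma Q_\alpha\Sigma)\big).
\]
Expand $\Gamma$ and $\Sigma$ around the identity. Since $\E\Sigma=I$ and $\E\Gamma=I-\E aa^\top$, this is
\begin{equation}\label{eq:expand}
\E\sum_\alpha|Q_\alpha^\top a|^2-\E\sum_\alpha\tr\big(Q_\alpha^\top(\Gamma-I)Q_\alpha(\Sigma-I)\big).
\end{equation}
The first term is at most $\lambda\E|a|^2$. For the second we use
\begin{equation}\label{eq:scalar}
-(s-1)(t-1)\le\chi(s)+\chi(t)\qquad(s,t\ge0).
\end{equation}
To check this, note that the left side is positive only if one of $s,t$ lies in $[0,1)$. In that case the smaller of $|s-1|,|t-1|$ is at most $1$. If $M$ is the larger, their product is at most $\min\{M,M^2\}$, which gives \eqref{eq:scalar}.

Let $(s_i,v_i)$ and $(t_j,w_j)$ be orthonormal eigensystems of $\Gamma$ and $\Sigma$. The nonnegative array $c_{ij}=\sum_\alpha(v_i^\top Q_\alpha w_j)^2$ has row sums at most $\lambda$ and column sums at most $\gamma$. The second term of \eqref{eq:expand}, with its sign, is the expectation of
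\[
-\sum_{i,j}c_{ij}(s_i-1)(t_j-1)\le\lambda\tr\chi(\Gamma)+\gamma\tr\chi(\Sigma).
\]
Finally, $\psi(t)/\chi(t)$ is smallest at $t=2$, where it equals $1-\log2>1/4$. Thus $\chi\le4\psi$, and \eqref{eq:maxent} completes the proof.
\end{proof}

\begin{lemma}\label{lem:query}
Let $\zeta$ be a standard Gaussian vector independent of $\xi$. Consider a procedure that receives $\xi$ and an $N$-bit advice string, adaptively evaluates finitely many linear functionals of $\zeta$, and outputs $\Pi$. Run it with advice that is an arbitrary function of $(\xi,\zeta)$, and let $d$ be the number of evaluations. Then $\Sigma=\E[\zeta\zeta^\top\mid\Pi]$ satisfies
\[
\E\tr\chi(\Sigma)\le8(N+\E d).
\]
\end{lemma}

\begin{proof}
Let $M=M(\Pi)$ be $\Sigma-I$ with its eigenvalues clipped to $[-1,1]$. Then
\begin{equation}\label{eq:dual}
\E[\zeta^\top M\zeta-\tr M]=\E\tr\chi(\Sigma),\qquad|M|^2\le\tr\chi(\Sigma).
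\end{equation}
Choose a version of $M(\cdot)$ that is symmetric with $\|M\|\le1$ on every possible output.

First fix $\xi$ and a constant advice string. We may orthonormalize the queries and discard redundant ones, so that each answer is a fresh standard normal variable. Let $p$ be the projection of $\zeta$ onto the span of the queries. Since $\E e^{Z^2/4}=\sqrt2$ for a standard normal $Z$, optional stopping gives
\begin{equation}\label{eq:stop}
\E\big[e^{|p|^2/4}\,2^{-d/2}\big]=1.
\end{equation}
Given the answers, $M$ and $p$ are fixed and $\zeta=p+\zeta'$, where $\zeta'$ is standard Gaussian on the orthogonal complement of the queries. Let $M'$ be the compression of $M$ to that complement, and let $w$ be the projection of $Mp$ onto it. Then $|w|\le|p|$ and
\[
\zeta^\top M\zeta-\tr M\le|p|^2+d+X,\qquad X=2w^\top\zeta'+\zeta'^\top M'\zeta'-\tr M'.
\]
Evaluating the Gaussian integral and using $-t-\log(1-t)\le t^2$ for $|t|\le1/2$, we get
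\[
\log\E_{\zeta'}e^{X/8}=-\frac{\tr M'}8-\frac12\log\det\Big(I-\frac{M'}4\Big)+\frac1{32}w^\top\Big(I-\frac{M'}4\Big)^{-1}w\le\frac{|M|^2}{32}+\frac{|p|^2}{16}.
\]
Now $\frac18+\frac1{16}\le\frac14$ and $\frac18+\frac{\log2}2\le\frac12$. Together with \eqref{eq:stop}, this shows that $\E e^Y\le1$ for
\[
Y=\frac{\zeta^\top M\zeta-\tr M}8-\frac{|M|^2}{32}-\frac d2.
\]
For the actual advice, $e^Y$ is at most the sum of its values over all $2^N$ constant strings. Jensen's inequality gives $\E Y\le N\log2$. By \eqref{eq:dual},
$\frac3{32}\E\tr\chi(\Sigma)\le N\log2+\frac12\E d$, which proves the lemma.
\end{proof}

With these two lemmas we can establish the bound \eqref{eq:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $g_j=g(x_j)$, $z_j=z(x_j)$ and $\tilde g_j=g_j-\mu$. Let $J_j$ be the Jacobian of $\Phi(x_j,\cdot)$ at $Wh_{B^*}(x_j)$. Let $\mathcal Z$ consist of the learner's seed, $B^*$ and all the inputs.

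\medskip\noindent\emph{Step 1: Reduction to the centered score.}
The score of the labels with respect to $B^*$, and its version with centered gates, are
\[
s=\sum_j(g_j\odot W^\top J_j^\top e_j)z_j^\top,\qquad
\tilde s=\sum_j\tilde s_j,\quad\tilde s_j=(\tilde g_j\odot W^\top J_j^\top e_j)z_j^\top.
\]
Let $P$ be the orthogonal projector onto the kernel of $W\diag(\mu)$. Then $\tr P\ge n$ and $P\diag(\mu)W^\top=0$, so $Ps=P\tilde s$.

We use the van Trees argument \cite{gl} in the directions of $P$. Clipping $\hat B$ to the support of $p_R$ does not increase its error, so assume it is clipped. For fixed seed, weights, inputs and labels, neither $\hat B$ nor $P$ depends on $B^*$. The prior vanishes on the boundary of its support. Integration by parts in $B^*$ therefore gives
\[
\E\big\langle\hat B-B^*,\,P\big(s+\nabla\log p_R(B^*)\big)\big\rangle=r\,\E\tr P\ge nr.
\]
Let $\mathcal F$ be any $\sigma$-field that determines $\mathcal Z$, $W$ and the final state. In the last display we may replace $s$ by $\E[\tilde s\mid\mathcal F]$. Since $\E|\nabla\log p_R|^2=2nr\pi^2/R^2$, the Cauchy--Schwarz inequality yields
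\begin{equation}\label{eq:vt}
\E|\hat B-B^*|^2\ge\frac{(nr)^2}{2F+4\pi^2nr/R^2},\qquad F=\E\big|\E[\tilde s\mid\mathcal F]\big|^2.
\end{equation}

For any event $\mathcal E$ determined by the inputs, $\E|W_i|^2=1$ and subgaussian moment bounds give
\begin{equation}\label{eq:moment}
\E\big[1_{\mathcal E}|\tilde s_j|^2\big]\le K^2\,\E\big[1_{\mathcal E}|\tilde g_j|^2|z_j|^2\big]\le Cnr\,\Pr(\mathcal E)^{1/2}.
\end{equation}
Given $(\mathcal Z,W)$, the $\tilde s_j$ are independent and centered, so $F\le CnrD$. This proves the theorem when $\kappa>1/8$. From now on assume $\kappa\le1/8$. It suffices to find $\mathcal F$ with
\begin{equation}\label{eq:goal}
F\le Cnr\big[\kappa^{1/4}D+(\beta D+qS/n)\log^2n\big].
\end{equation}

\medskip\noindent\emph{Step 2: Segments, panels and truncation.}
Set
\[
\rho=\kappa^{1/3},\qquad L=\log(2/\rho),\qquad m=\Big\lceil\frac{qS}{n\rho}\Big\rceil,\qquad k=\Big\lceil\frac m\rho\Big\rceil.
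\]
Since $S\ge n\log n$, we have $n^{-1/3}\le\rho\le1/2$ and $1\le L\le\log n$. Moreover,
\begin{equation}\label{eq:params}
\log n\le\frac{qS}{n\rho}\le m\le\frac{2qS}{n\rho},\qquad
m\le\rho k\le2m,\qquad
k\le\frac{4\rho n^2}{\tau+n\log n}\le n.
\end{equation}
Cut the samples into at most $D/m+1$ consecutive \emph{segments} $\sigma$, each of size at most $m$. Cut the column indices of $W$ into at most $3n/k$ \emph{panels} $\mathcal I$, each of size at most $k$. Let $\mathcal F$ be generated by $\mathcal Z$, $W$ and the states at all segment boundaries in all passes.

The standard net argument \cite[Section~4.4]{ver} gives two tail bounds. First, $\Pr(|z_j|^2>C(r+t))\le e^{-t}$. Second, a $k'\times m'$ matrix with independent centered $K$-subgaussian columns has squared operator norm above $C(k'+m'+t)$ with probability at most $e^{-t}$. Call a sample $j\in\sigma$ \emph{regular} if
\begin{equation}\label{eq:regular}
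|z_j|^2\le CLr,\qquad
\max_i\sum_{l\in\sigma}\tilde g_{li}^2\le Cm,\qquad
\max_{\mathcal I}\big\|(\tilde g_{li})_{i\in\mathcal I,\,l\in\sigma}\big\|^2\le Ck.
\end{equation}
Apply the first tail bound with $t=2L$. Apply the second with $t=3\log n$ to each single index $i$ and each panel. A sample is then irregular with probability at most $\rho^2+4n^{-2}\le2\rho^2$.

Put $\bar z_j=z_j$ for regular samples and $\bar z_j=0$ otherwise. Define $\bar s$ as $\tilde s$ with $\bar z_j$ in place of $z_j$. Regularity depends only on the inputs, so orthogonality and \eqref{eq:moment} give
\begin{equation}\label{eq:trunc}
\E|\tilde s-\bar s|^2\le C\rho\,nrD.
\end{equation}

\medskip\noindent\emph{Step 3: Additivity.}
Let $\bar s_\sigma$ be the part of $\bar s$ that comes from segment $\sigma$. Given $(\mathcal Z,W)$, it is a centered function of the noise in $\sigma$. Fixing the boundary states imposes a separate condition on each segment: in every pass, the segment must take its given entering state to its given leaving state. The noises of different segments therefore remain independent given $\mathcal F$. For $\sigma\ne\sigma'$ it follows that
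\[
\E\big\langle\E[\bar s_\sigma\mid\mathcal F],\E[\bar s_{\sigma'}\mid\mathcal F]\big\rangle=\E\langle\bar s_\sigma,\bar s_{\sigma'}\rangle=0.
\]
Writing $\bar s_{\sigma,\mathcal I}$ for the rows of $\bar s_\sigma$ indexed by $\mathcal I$, we obtain
\begin{equation}\label{eq:add}
\E\big|\E[\bar s\mid\mathcal F]\big|^2=\sum_{\sigma,\mathcal I}F_{\sigma,\mathcal I},\qquad
F_{\sigma,\mathcal I}=\E\big|\E[\bar s_{\sigma,\mathcal I}\mid\mathcal F]\big|^2.
\end{equation}

\medskip\noindent\emph{Step 4: One segment and one panel.}
Fix $\sigma$ and $\mathcal I$, and let $V=\sqrt n\,W_{\mathcal I}$. The vectors $h_{B^*}(x_j)$ for $j\in\sigma$, restricted to $\mathcal I$, span a subspace $U\subseteq\R^{\mathcal I}$ of dimension at most $m$. This subspace is determined by $\mathcal Z$. Write $V=V_0+V_1$, where the rows of $V_0$ lie in $U$ and those of $V_1$ lie in $U^\perp$.

Let $\mathcal P$ consist of $\mathcal Z$, the noises outside $\sigma$, the columns of $W$ outside $\mathcal I$, and $V_0$. Then $\mathcal P$ determines $Wh_{B^*}(x_j)$ and $J_j$ for all $j\in\sigma$. Let $\xi=(e_j)_{j\in\sigma}$. Let $\zeta$ list the coordinates of the rows of $V_1$ in an orthonormal basis of $U^\perp$. Given $\mathcal P$, the vectors $\xi$ and $\zeta$ are independent standard Gaussians. The labels in $\sigma$ are then determined by $\xi$, while $W$ and all other labels are determined by $\zeta$.

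For $i\in\mathcal I$ and $1\le a\le r$, define a linear map on matrices $X\in\R^{n\times\mathcal I}$ by
\[
Q_{ia}X=n^{-1/2}\big(\tilde g_{ji}\,\bar z_{ja}\,J_jX_i\big)_{j\in\sigma}.
\]
Entry $(i,a)$ of $\bar s_\sigma$ equals $\xi^\top Q_{ia}V$. If $\sigma$ has no regular sample, all these maps vanish. Otherwise \eqref{eq:regular} gives, for every $X$ and every $w=(w_j)_{j\in\sigma}$,
\begin{align*}
\sum_{i,a}|Q_{ia}X|^2&\le\frac{K^2}n\sum_{i,j}\tilde g_{ji}^2|\bar z_j|^2|X_i|^2\le\gamma|X|^2,&\gamma&=\frac{CLrm}n,\\
\sum_{i,a}|Q_{ia}^\top w|^2&=\frac1n\sum_{i,a}\Big|\sum_j\tilde g_{ji}\bar z_{ja}J_j^\top w_j\Big|^2\le\frac{Ck}n\sum_j|\bar z_j|^2|w_j|^2\le\lambda|w|^2,&\lambda&=\frac{CLrk}n.
\end{align*}
Both bounds persist when the maps are restricted to matrices with rows in $U^\perp$. The contribution of $V_0$ is small even without conditioning:
\begin{equation}\label{eq:public}
\E\sum_{i,a}(\xi^\top Q_{ia}V_0)^2\le\gamma\,\E|V_0|^2\le\gamma nm.
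\end{equation}

\medskip\noindent\emph{Step 5: The transcript.}
Let $\delta$ be the discrete record consisting of
\begin{itemize}
\item the $q$ states entering $\sigma$ and the $q$ states leaving it;
\item the unordered set $\mathcal T$ of positions in $W_{\mathcal I}$ that are read during $\sigma$ in any pass;
\item the list of product queries made during $\sigma$, with each forward vector restricted to $\mathcal I$.
\end{itemize}
Let $\Lambda_\delta$ be the linear map that sends $W_{\mathcal I}$ to its entries in $\mathcal T$ and to the listed products $W_{\mathcal I}w_{\mathcal I}$ and $W_{\mathcal I}^\top w$. Put $\Pi=(\delta,\Lambda_\delta W_{\mathcal I})$. Together with $\mathcal P$, these values suffice to answer all queries made during $\sigma$.

We claim that $\xi$ and $\zeta$ are independent given $(\mathcal P,\Pi)$. Fix $\mathcal P$ and a value $\delta_0$. By induction over the passes, the event $\delta=\delta_0$ is the intersection of two events:
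\begin{enumerate}
\item[(a)] Run the learner on $\sigma$ from each recorded entering state, answering queries from $\mathcal P$ and $\Lambda_{\delta_0}W_{\mathcal I}$. The runs make no unrecorded query to the panel, and they produce exactly the recorded set, list and leaving states.
\item[(b)] The initialization and the processing of the other segments produce the first recorded entering state, and take each recorded leaving state except the last to the next recorded entering state.
\end{enumerate}
Event (a) depends only on $\xi$ and $\Lambda_{\delta_0}W_{\mathcal I}$. Event (b) depends only on $\zeta$. Given $\Lambda_{\delta_0}W_{\mathcal I}$, which is a function of $\zeta$, the two vectors are independent and the intersection is a product event. This proves the claim.

Let $t_{\sigma,\mathcal I}=\E|\mathcal T|$. Let $f_\sigma$ and $f'_\sigma$ be the expected numbers of forward and backward products made during $\sigma$. Given $\mathcal P$, the transcript $\Pi$ is a function of $(\delta,\zeta)$. Hence
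\[
I(\xi;\Pi\mid\mathcal P)\le I(\xi;\delta\mid\zeta,\mathcal P)\le H(\delta).
\]
A bit with mean $p$ has entropy at most $p\log(1/\theta)+\theta$ for any $\theta>0$. This follows by comparing it with a bit of mean $\theta/(1+\theta)$. Apply this with $\theta=\rho^2$ to the at most $nk$ indicators that describe $\mathcal T$. Encode the product queries one after another, each with a short tag. This gives
\begin{equation}\label{eq:alice}
I(\xi;\Pi\mid\mathcal P)\le C\big[qS+Lt_{\sigma,\mathcal I}+\rho^2nk+(kf_\sigma+nf'_\sigma)\log n\big].
\end{equation}

Given $\mathcal P$, we can also generate $\Pi$ by a procedure of the kind in Lemma~\ref{lem:query}. Its advice is the $q$ entering states, and it simulates the learner on $\sigma$. It needs one linear functional of $\zeta$ for each position in $\mathcal T$, $n$ for each forward product, and at most $k$ for each backward product. Thus $\Sigma=\E[\zeta\zeta^\top\mid\mathcal P,\Pi]$ satisfies
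\begin{equation}\label{eq:bob}
\E\tr\chi(\Sigma)\le8\big(qS+t_{\sigma,\mathcal I}+nf_\sigma+kf'_\sigma\big).
\end{equation}

The triple $(\mathcal P,\Pi,\zeta)$ determines $W$ and every boundary state, so it determines $\mathcal F$. Conditioning on it instead of $\mathcal F$ can only increase $F_{\sigma,\mathcal I}$. Apply Lemma~\ref{lem:two} to the contribution of $V_1$, conditionally on $\mathcal P$, and then average over $\mathcal P$. With \eqref{eq:public}, \eqref{eq:alice} and \eqref{eq:bob}, we obtain
\begin{align*}
F_{\sigma,\mathcal I}\le\frac{CLr}n\Big[&k\big(qS+Lt_{\sigma,\mathcal I}+\rho^2nk+(kf_\sigma+nf'_\sigma)\log n\big)\\
&+m\big(qS+t_{\sigma,\mathcal I}+nf_\sigma+kf'_\sigma+nm\big)\Big].
\end{align*}

\medskip\noindent\emph{Step 6: Summation.}
Each read lies in exactly one panel, so $t_\sigma=\sum_{\mathcal I}t_{\sigma,\mathcal I}$ is at most the expected number of reads in $\sigma$. There are at most $3n/k$ panels, and $m\le\rho k\le n$. Therefore
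\[
\sum_{\mathcal I}F_{\sigma,\mathcal I}\le\frac{CLr}n\Big[nqS+\rho^2n^2k+\rho n^2m+Lkt_\sigma+(nk\log n+\rho n^2)f_\sigma+n^2f'_\sigma\log n\Big].
\]
By \eqref{eq:params}, the first three terms total at most $4\rho n^2m$, and both $k\tau$ and $nk\log n$ are at most $4\rho n^2$. The budgets give $\sum_\sigma t_\sigma\le\tau D$, $\sum_\sigma f_\sigma\le KD$ and $\sum_\sigma f'_\sigma\le\beta D$. Summing over the segments and using \eqref{eq:trunc} and \eqref{eq:add}, we find
\[
F\le Cnr\big[L^2\rho D+L\rho m+L\beta D\log n\big].
\]
Finally, $L^2\rho\le C\rho^{3/4}=C\kappa^{1/4}$, $\rho m\le2qS/n$ and $L\le\log n$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Error.} With probability $1-e^{-cn}$ we have $\|W\|\le3$ and $\min_i|W_i|^2\ge1/2$. The output is bounded and $D\le n^K$, so the complementary event contributes $o(nr/D)$. Fix such a $W$. Define the symmetric operator $\mathcal H$ by
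\[
\langle\Delta,\mathcal H\Delta\rangle=\E|W(g\odot\Delta z)|^2=\sum_{l=1}^n\E\Big(\sum_{i,a}W_{li}\Delta_{ia}g_iz_a\Big)^2.
\]
By Assumption~\ref{asp:reg}, this is at least $K^{-1}\sum_{i,a}|W_i|^2\Delta_{ia}^2\ge\nu|\Delta|^2$, where $\nu=1/(2K)$. It is also at most $9\sum_i\E[g_i^2(\Delta z)_i^2]\le C|\Delta|^2$.

Let $\Delta=B_t-B^*$ and $w=W(g\odot\Delta z)$, so that the residual of a fresh sample is $w-e$. Its quantized gradient $G=(\hat g\odot W^\top\hat v)z^\top$ has mean $\mathcal H\Delta$. Given $x$, the vectors $\hat g$ and $\hat v$ are independent, and
\[
\E\hat g_i^2\le g_i^2+\frac{|g|^2}{2n},\qquad
\E\langle W_i,\hat v\rangle^2\le\langle W_i,w\rangle^2+|W_i|^2\Big(2+\frac{|w|^2}n\Big).
\]
Put $g_*=\max_i|g_i|$. Then $|w|\le3g_*|\Delta z|$, and each fixed $L^p$ norm of $g_*$ is $\mathcal O(\sqrt{\log n})$. Summing over $i$ and applying H\"older's inequality gives
\[
\E|G|^2\le C\,\E\big[|z|^2(|g|^2+g_*^2|w|^2)\big]\le Cnr+Cr\log^2n\,|\Delta|^2.
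\]
The same bound holds without quantization. In both versions $r\log^2n\le b\le n$. Clipping does not increase the distance to $B^*$. Hence there is a constant $\eta_*>0$ such that, whenever $\eta_t\le\eta_*$, the errors $a_t=\E|B_t-B^*|^2$ satisfy
\begin{equation}\label{eq:rec}
a_{t+1}\le(1-2\nu\eta_t+C\eta_t^2)a_t+C\eta_t^2\frac{nr}b\le(1-\nu\eta_t)a_t+C\eta_t^2\frac{nr}b.
\end{equation}

We use the two-phase schedule of \cite{stich}. Take the step $\eta_*$ for the first $\lfloor T/2\rfloor$ iterations. Since $T\ge c\log^3n$, the error is then at most $2nre^{-cT}+Cnr/b\le Cnr/b$. For the remaining iterations take the steps $2/(\nu l)$ for $l=l_0,l_0+1,\dots$, where $l_0=\max\{2,\lceil2/(\nu\eta_*)\rceil\}$. Let $M=C'nr/b$ with $C'$ a sufficiently large constant. If the error before step $l$ is at most $M/l$, then by \eqref{eq:rec} the error after it is at most
\[
\Big(1-\frac2l\Big)\frac Ml+\frac M{l^2}\le\frac M{l+1}.
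\]
By induction, $a_T\le Cnr/(bT)\le Cnr/D$.

\emph{Precision.} Except with probability $e^{-n^{\Omega(1)}}$, all features and labels are polynomially bounded in $n$. Use fixed-point words of $C\log n$ bits. This perturbs the mean of each update and the bound on its second moment by an inverse polynomial, whose degree we choose. The resulting additive term in \eqref{eq:rec}, summed over $T\le n^K$ iterations, is $o(nr/D)$. The adapter, its gradient and one working sample occupy $\mathcal O(nr\log n)=o(S)$ bits.

\emph{Cost of (i).} A buffered sample takes $\mathcal O(n+r\log n)=\mathcal O(n)$ bits, so $b=\lfloor cS/n\rfloor$ samples fit. Each batch makes $2n^2$ reads, which is $\mathcal O(n^3/S)$ per sample.

\emph{Cost of (ii).} A batch needs one multiplication by $W$ and one by $W^\top$, each applied to $b$ columns. All other work takes $\mathcal O(nrb)=\mathcal O(n^2)$ operations, because $r\le b\le n^{1/3}$. Use tiles of side $\ell=\lfloor S^{1/(2+2\varepsilon)}\rfloor\le n$. Since $S\le n^{4/3}$,
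\[
b\le S/n\le S^{1/4}=\mathcal O_\varepsilon\big(\ell^{(1+\varepsilon)/2}\big).
\]
Each tile product therefore splits into $\mathcal O_\varepsilon(\ell^{\varepsilon/2})$ products with $\lceil\sqrt\ell\rceil$ columns. By \cite[Theorem~1.2]{avz} over $\mathbb Q$, each of these takes $\mathcal O_\varepsilon(\ell^{2+\varepsilon})$ operations. The algorithm applies a fixed rational identity recursively to depth $\mathcal O(\log n)$. After denominators are cleared, its intermediate values are integers of $\mathcal O_\varepsilon(\log n)$ bits. Its workspace is thus $\mathcal O_\varepsilon(\ell^{2+\varepsilon}\log n)=o(S)$ bits. The $\mathcal O(n^2/\ell^2)$ tiles cost $\mathcal O_\varepsilon(n^{2+2\varepsilon})$ operations per batch. Dividing by $b$ and rescaling $\varepsilon$ gives the claim.
\end{proof}

\end{document}
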